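\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\drcr}{\ensuremath{\mathtt{DRCR}}}
\newcommand{\CR}{\ensuremath{\mathtt{CR}}}
\newcommand{\pfa}{\ensuremath{\mathtt{PFA}}}
\newcommand{\pip}{\ensuremath{\mathtt{PIP}}}
\newcommand{\preg}{\ensuremath{\mathtt{PREG}}}

\title{Online Search with Arbitrary Uncertainty-Quantified Predictions:\\ Optimal Ratios and Minimax Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun et al.\ showed how to minimize the distributionally-robust competitive ratio (\drcr) of online search given one interval that contains the maximum price with a stated probability. We extend their theorem to every form of uncertainty quantification (UQ) about the maximum price. For an arbitrary ambiguity set, the optimal \drcr{} is the maximum of an explicit concave functional, and any maximizer yields the optimal algorithm in closed form. We then drop the assumption that the ambiguity set is known. When it depends in an unknown, $L$-Lipschitz way on a $d$-dimensional prediction, the minimax policy regret over $T$ instances is $\Theta(L^{2d/(2d+3)}T^{(2d+1)/(2d+3)})$, with no logarithmic gap. The previous bound had order $T^{(d+1)/(d+2)}$. A polynomial-time learner attains the new rate up to one logarithmic factor.
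\end{abstract}

\section{Introduction}

Predictions can improve online algorithms even when nothing is known about their accuracy~\cite{LV,PSK}. Many predictors also report how uncertain they are. To measure the value of such reports, Sun, Huang, Christianson, Hajiesmaili, Wierman and Boutaba~\cite{Sun} introduced the \drcr, the largest expected competitive ratio over the input distributions compatible with the report. Their main results are \drcr-optimal algorithms for ski rental and online search under a \emph{probabilistic interval prediction} (\pip), which is a single interval with a coverage probability.

We study online search, where their theorem~\cite[Theorem~3]{Sun} has three limitations. It covers one interval, whereas predictors also report quantiles, moments or approximate distributions. Its algorithm is the solution of an infinite program, which is solved only approximately. Finally, the report must be correct as stated. For other reports, Sun et al.\ learn across instances, and they give no lower bound for the resulting regret. This leads to our question:
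\begin{center}
\emph{What is the best use of an arbitrary UQ prediction,\\ and what does it cost not to know what the prediction means?}
\end{center}
We make three contributions.

\paragraph{An optimal algorithm for every ambiguity set}
Let $\D$ be any set of distributions of the maximum price. We show that the optimal \drcr{} among all randomized online algorithms is the maximum of an explicit functional $H$ over the closed convex hull of $\D$. The optimal protection function is unique, and it is given by the square root of the slope of a least concave majorant (Theorem~\ref{thm:main}).

\paragraph{Explicit consequences}
A prediction improves on the worst-case ratio exactly when this hull excludes one explicit distribution (Corollary~\ref{cor:useful}). For a \pip, an exact program in two variables replaces the infinite program of~\cite{Sun} and its discretization (Corollary~\ref{cor:pip}).

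\paragraph{The minimax rate for learning to use UQ}
Suppose that each prediction $\theta\in[0,1]^d$ has an ambiguity set that is hidden from the player. We determine, up to factors depending only on the price range, the regret against a player who knows all these sets (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The dependence on $T$ is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $d=0$ & $d=3$ (as for a \pip) & general $d$\\
\hline
Sun et al.~\cite[Theorem 5, Corollary 2]{Sun} & $\tilde O(T^{1/2})$ & $\tilde O(T^{4/5})$ & $\tilde O(T^{(d+1)/(d+2)})$\\
This paper & $\Theta(T^{1/3})$ & $\Theta(T^{7/9})$ & $\Theta(T^{(2d+1)/(2d+3)})$\\
\hline
\end{tabular}
\end{center}
The upper bound rests on the single-instance solution. The concave majorant lets us replace any adversary by one with bounded densities, and this removes the logarithm that covering arguments lose.

\subsection{Related Literature}

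\paragraph{Online search with predictions and distributions}
El-Yaniv et al.~\cite{EFKT} solved the worst-case problem. Rising price sequences as hard instances, and the view of fractional selling as a random reservation price, come from their work. The closest predecessor of Section~\ref{sec:single} other than~\cite{Sun} is Fujiwara, Iwama and Sekiguchi~\cite{FIS}. They optimize the expected ratio for a known distribution of the maximum price and prove minimax theorems relating it to the worst case. The two extremes of Theorem~\ref{thm:main}, full information and no information, thus go back to them. We need a solution for arbitrary measures together with a quadratic growth bound, and we obtain it by ironing in the manner of Myerson~\cite{My}. Point predictions are treated in~\cite{Sun21}. Angelopoulos et al.~\cite{ADEL} decide whether a piecewise constant target ratio is achievable, and the feasibility calculation in Corollary~\ref{cor:pip} is an instance of theirs.

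\paragraph{Distributionally-robust analysis}
The \drcr{} is close to the diffuse adversary model~\cite{KP}. Yoshinaga and Kawase~\cite{YK} extend it to nested predictions. For ski rental they compute the optimal algorithm and the accuracy at which an interval becomes useful. Corollary~\ref{cor:useful} answers the latter question for online search and all ambiguity sets. Distributional predictions under other objectives appear in~\cite{ADM,CD}.

\paragraph{Online learning}
Like~\cite{Sun}, we run a separate learner in each region of the prediction space, following Hazan and Megiddo~\cite{HM}. Our polynomial-time learner and the shape of our hard instances adapt ideas of Kot{\l}owski, Koolen and Malek~\cite{KKM}. Their bounds for online isotonic regression are $O(T^{1/3}\log^{2/3}T)$ and $\Omega(T^{1/3})$. Our sharp upper bound combines ironing with minimax duality for regret~\cite{AABR} and an offset chaining argument in the style of~\cite{RS}. We know of no earlier improvement of the regret bounds of~\cite{Sun} for online search.

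\section{Online Search with General UQ Predictions}

\paragraph{Problem statement}
A seller holds one divisible unit and sees a finite sequence $I$ of prices of unknown length. We scale prices to lie in $[1,M]$, where $M>1$. At each price the seller irrevocably sells some amount, and whatever remains is sold at the last price. The offline optimum is the maximum price $V=V(I)$. The ratio of an algorithm on $I$ is $V(I)$ divided by its expected profit. Throughout, $C$ and $c$ denote positive constants that depend only on $M$ and may change between occurrences. Constants in asymptotic notation also depend only on $M$.

\subsection{Distributionally-Robust Competitive Analysis}

Let $\G$ be the set of probability measures on $[1,M]$. It is compact in the weak topology.

\begin{dfn}
An \emph{ambiguity set} is any nonempty $\D\subseteq\G$. The \drcr{} of an algorithm is the supremum of its expected ratio over all instance distributions under which the law of $V$ belongs to $\D$. Its infimum over all randomized online algorithms is $\CR^*(\D)$.
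\end{dfn}

The prediction $\pip(\ell,u;\delta)$ of~\cite{Sun} is the case $\D=\{\xi:\xi([\ell,u])\ge1-\delta\}$. Overlapping intervals, moment bounds, bands for the distribution function and Wasserstein balls are other examples.

\subsection{A Profile-Based Algorithmic Approach}

We use the protection-function-based algorithms of~\cite{Sun}, with atoms allowed. Identify $G\in\G$ with its distribution function. Before the last step, $\pfa(G)$ keeps the total amount sold equal to $G(\hat v)$, where $\hat v$ is the highest price seen. Its profit is $\int p_I\,dG$, where $p_I(x)$ is the first price that is at least $x$, or the last price if there is none. Define
\[
A_G(v)=1+\int_{[1,v]}(x-1)\,dG(x),\qquad r_G(v)=\frac{v}{A_G(v)},
\]
\[
J(G,\xi)=\int r_G\,d\xi,\qquad H(\xi)=\inf_{G\in\G}J(G,\xi).
\]
Note that $1\le A_G(v)\le v$, so $1\le r_G\le M$, and that $H$ is concave. The next three lemmas are proved in Appendix~\ref{app:basic}.

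\begin{lem}\label{lem:ramp}
(a) $\pfa(G)$ has ratio at most $r_G(V(I))$ on every instance $I$, and its \drcr{} equals $\sup_{\xi\in\D}J(G,\xi)$.

(b) Let $1\le v_1<\dots<v_k\le M$, and call $I_i=(v_1,\dots,v_i,1)$ the \emph{ramp} to $v_i$. For every online algorithm there is $G\in\G$ such that the expected profit on $I_i$ is $A_G(v_i)$ for all $i$.
\end{lem}

A \emph{profile} is a nondecreasing, right-continuous function $A$ on $[1,M]$ with $A(1)=1$. In the coordinate $s=1/(v-1)$, the inventory constraint becomes a bound on the area under the profile. For $s>0$ write
\[
a(s)=A(\min\{M,1+1/s\}),\qquad \phi(s)=1-1/a(s),\qquad s_M=1/(M-1).
\]
We write $a_G$ and $\phi_G$ when $A=A_G$.

\begin{lem}\label{lem:budget}
A profile $A$ equals $A_G$ for some $G\in\G$ if and only if
\[
B(A):=\int_{(1,M]}\frac{dA(v)}{v-1}=\int_0^\infty(a(s)-1)\,ds\le1 .
\]
This $G$ is unique: $dG=dA/(v-1)$ on $(1,M]$, and the remaining mass is at $1$.
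\end{lem}

Call two laws \emph{$\epsilon$-close} if they have a coupling with $\Pr(|V-V'|>\epsilon)\le\epsilon$. By Strassen's theorem, the infimum of such $\epsilon$ is the Prokhorov distance, which metrizes weak convergence.

\begin{lem}\label{lem:shift}
Let $G^\epsilon$ be the image of $G$ under $x\mapsto\max\{1,x-\epsilon\}$. If $|v-v'|\le\epsilon$, then $r_{G^\epsilon}(v')\le r_G(v)+(M+1)\epsilon$. If $\xi$ and $\xi'$ are $\epsilon$-close, then $J(G^\epsilon,\xi')\le J(G,\xi)+2M\epsilon$. In particular, $H$ is weakly continuous.
\end{lem}

\section{Online Search with a Given Ambiguity Set}\label{sec:single}

\subsection{Warm-up: A Single Distribution}

Let $\xi\in\G$ be different from the point mass at $1$. Put $W(0)=0$ and
\[
W(s)=\E_\xi\big[V\,\one\{V\ge1+1/s\}\big]\qquad(s>0).
\]
Let $\overline W$ be the least concave majorant of $W$ on $[0,\infty)$, and let $w$ be its left derivative. Define $\lambda>0$ and $A_\xi$, with $A_\xi(1)=1$, by
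\begin{equation}\label{eq:opt}
\int_0^\infty\big(\sqrt{w(s)}-\lambda\big)_+ds=\lambda,\qquad
A_\xi(v)=\max\Big\{1,\ \frac1\lambda\sqrt{w\big(\tfrac1{v-1}\big)}\Big\}.
\end{equation}

\begin{pro}\label{pro:bayes}
The number $\lambda$ exists and is unique, and $A_\xi$ is a profile with $B(A_\xi)=1$. The corresponding $G_\xi\in\G$ is the unique minimizer of $J(\cdot,\xi)$, and
\begin{equation}\label{eq:H}
H(\xi)=\E_\xi V-\int_0^\infty\big(w-\lambda\sqrt w\,\big)_+ds .
\end{equation}
Moreover, $w\le M^2$, $\int w\le M$, and every $G\in\G$ satisfies
\begin{equation}\label{eq:margin}
\int_0^\infty(\phi_G-\phi_{G_\xi})\,w\,ds\le-\int_0^\infty(\phi_G-\phi_{G_\xi})^2\max\{w,\lambda^2\}\,ds .
\end{equation}
\end{pro}

The proof is in Appendix~\ref{app:bayes}. For the point mass at $1$, every $G$ is optimal and $H=1$.

\subsection{An Optimal Algorithm for Every Ambiguity Set}

Let $\overline\D$ be the weakly closed convex hull of $\D$. If $\D$ contains only the point mass at $1$, every algorithm has \drcr{} equal to $1$, so we exclude this case. Since $H\ge1$ is continuous, it then has a maximizer on $\overline\D$ other than that point mass.

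\begin{algorithm}[h]
\caption{Ironed square-root algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} ambiguity set $\D$;
\State choose a maximizer $\xi^*$ of $H$ on $\overline\D$, other than the point mass at $1$;
\State compute $A_{\xi^*}$ from~\eqref{eq:opt} and set $dG_{\xi^*}=dA_{\xi^*}/(v-1)$;
\State run $\pfa(G_{\xi^*})$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every ambiguity set $\D$,
\[
\CR^*(\D)=\max_{\xi\in\overline\D}H(\xi),
\]
with $H$ given by~\eqref{eq:H}. Algorithm~\ref{alg:main} attains this value for every choice of $\xi^*$, and $G_{\xi^*}$ is the only protection function that attains it.
\end{thm}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We use Fan's minimax theorem~\cite{Fan}: if $X$ is compact and convex, $Y$ is convex, and $f(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

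\emph{Upper bound.} The function $(x-1)\one\{x\le v\}$ is upper semicontinuous in $x$. Hence $G\mapsto A_G(v)$ is affine and upper semicontinuous. By Fatou's lemma, $J(\cdot,\xi)$ is convex and lower semicontinuous. Also, $r_G$ is bounded and lower semicontinuous in $v$. So $J(G,\cdot)$ is affine and lower semicontinuous, and it has the same supremum on $\D$ as on $\overline\D$. Therefore
\[
\min_G\sup_{\xi\in\D}J(G,\xi)=\min_G\sup_{\xi\in\overline\D}J(G,\xi)=\max_{\xi\in\overline\D}H(\xi)=H(\xi^*).
\]
Any minimizer $G$ on the left has $J(G,\xi^*)\le H(\xi^*)$, so $G=G_{\xi^*}$ by Proposition~\ref{pro:bayes}. By Lemma~\ref{lem:ramp}(a), Algorithm~\ref{alg:main} has \drcr{} equal to $H(\xi^*)$, and every other protection function does worse.

\emph{Lower bound.} Fix an online algorithm and a finite convex combination $\xi=\sum_j\pi_j\xi_j$ with $\xi_j\in\D$ and $\pi_j>0$. Draw $n$ independent samples from $\xi$, with empirical law $\hat\xi_n$, and form the ramps on their distinct values. Present the ramp to a uniformly chosen sample. Under this instance distribution $P$, the maximum price has law exactly $\xi$. Given the samples, Lemma~\ref{lem:ramp}(b) shows that the expected ratio is at least $H(\hat\xi_n)$.

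Now $P=\sum_j\pi_jP_j$, where $dP_j=\frac{d\xi_j}{d\xi}(V)\,dP$, and $V$ has law $\xi_j$ under $P_j$. Thus the \drcr{} is at least $\E H(\hat\xi_n)$. Almost surely $\hat\xi_n\to\xi$ weakly, so $\E H(\hat\xi_n)\to H(\xi)$ by Lemma~\ref{lem:shift}. Such $\xi$ are dense in $\overline\D$, and continuity of $H$ finishes the proof.\qed

\medskip
The theorem identifies exactly which predictions are useful. Let $\alpha\in(1,M)$ solve $\alpha=\ln\frac{M-1}{\alpha-1}$; this is the optimal worst-case ratio~\cite{EFKT}. Let $\xi^\circ$ have density $\frac{\alpha-1}{\alpha^2}\cdot\frac{v}{(v-1)^2}$ on $[\alpha,M)$ and an atom of mass $\frac{\alpha-1}{\alpha^2}\cdot\frac M{M-1}$ at $M$.

\begin{cor}\label{cor:useful}
$\CR^*(\D)<\alpha$ if and only if $\xi^\circ\notin\overline\D$. In particular, $\pip(\ell,u;\delta)$ improves on the worst case if and only if $1-\delta>\xi^\circ([\ell,u])$.
\end{cor}

\begin{cor}\label{cor:pip}
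For $\pip(\ell,u;\delta)$ with $1<\ell\le u\le M$, the optimal \drcr{} is the minimum of $(1-\delta)\eta+\delta\gamma$ over $1\le\eta\le u$ and $\max\{\eta,\alpha\}\le\gamma\le M$ subject to
\[
\frac1\gamma\ln^+\frac{\ell'-1}{\gamma-1}+\frac{\ell'/\eta-\max\{1,\ell'/\gamma\}}{\ell'-1}+\frac1\eta\ln\frac{u-1}{\ell'-1}+\frac1\gamma\ln^+\frac{M-1}{\gamma u/\eta-1}\le1 .
\]
Here $\ell'=\max\{\ell,\eta\}$ and $\ln^+=\max\{0,\ln\}$. At a minimizer, the optimal profile is
\[
A_{\eta,\gamma}(v)=\max\big\{1,\ v/\gamma,\ \one\{v\ge\ell\}\min\{v,u\}/\eta\big\}.
\]
\end{cor}

Both corollaries are proved in Appendix~\ref{app:cors}.

\section{Learning Algorithms with Unknown Ambiguity Sets}

\paragraph{Online learning formulation}
Each prediction $\theta\in[0,1]^d$ has an ambiguity set $\D_\theta$ that the learner does not know. The case $d=0$ is a single unknown set. In round $t\le T$ the learner sees $\theta_t$, runs an online algorithm on an instance $I_t$, and then observes $I_t$. Predictions and instances may be chosen adaptively. We require only that, given $\theta_t$ and the past, the law of $V_t=V(I_t)$ lies in $\D_{\theta_t}$. If $f_t$ is the ratio incurred in round $t$, the policy regret is
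\[
\preg_T=\E\sum_{t=1}^T\big[f_t-\CR^*(\D_{\theta_t})\big].
\]
This is the policy regret of~\cite{Sun} with the \drcr{} $U(G;\theta)=\sup_{\xi\in\D_\theta}J(G,\xi)$ as the cost upper bound.

\begin{dfn}
The family $(\D_\theta)$ is \emph{$L$-regular} if, for all $\theta$ and $\epsilon>0$,
\[
\CR^*\Big(\bigcup\nolimits_{\|\theta'-\theta\|_\infty\le\epsilon}\D_{\theta'}\Big)\le\CR^*(\D_\theta)+L\epsilon .
\]
\end{dfn}

Regularity follows from the assumption of~\cite{Sun} that $U(G;\cdot)$ is $L$-Lipschitz for every $G$. By Lemma~\ref{lem:shift}, it also holds with $L=2ML'$ if every law in $\D_{\theta'}$ is $L'\|\theta-\theta'\|_\infty$-close to a law in $\D_\theta$.

For example, encode a \pip{} in $[0,1]^3$ by $\delta$ and its rescaled endpoints, in either order. Changing $\theta$ by $\epsilon$ is offset by moving the covered mass a distance at most $(M-1)\epsilon$ and relocating at most $\epsilon$ further mass. So this family is $2M^2$-regular.

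\paragraph{Algorithms and results}
The main step is a guarantee for individual sequences without predictions.

\begin{lem}\label{lem:static}
For every $K\in\{1,2,4,\dots\}$ there is a rule that chooses $G_t$ from $V_1,\dots,V_{t-1}$ such that, for all $n$ and all $V_1,\dots,V_n\in[1,M]$,
\[
\sum_{t\le n}r_{G_t}(V_t)-\min_{G\in\G}\sum_{t\le n}r_G(V_t)\le C\,(K+n/K^2).
\]
Another rule uses $\mathrm{poly}(K)$ arithmetic operations per round and achieves the bound $MK\ln K+M^3n/K^2$.
\end{lem}

Algorithm~\ref{alg:learn} runs copies of this rule on partitions of all sizes and combines them by exponential weights (Lemma~\ref{lem:ew} in Appendix~\ref{app:ew}). It does not need to know $L$.

\begin{algorithm}[h]
\caption{Learning to use UQ predictions in online search}\label{alg:learn}
\begin{algorithmic}[1]
\State for each integer $1\le R\le T$ and each power of two $K\le T$, create an expert that splits $[0,1]^d$ into $R^d$ equal cubes and keeps one copy of the rule of Lemma~\ref{lem:static} per visited cube;
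\For{$t=1,\dots,T$}
\State each expert proposes the output of its copy for the cube containing $\theta_t$;
\State run $\pfa(G_t)$, where $G_t$ averages the proposals as in Lemma~\ref{lem:ew} with a uniform prior;
\State update the weights and the proposing copies with $V_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $d\ge0$ and $L\ge1$. For every $L$-regular family, Algorithm~\ref{alg:learn} satisfies
\[
\preg_T\le C\,L^{\frac{2d}{2d+3}}\,T^{\frac{2d+1}{2d+3}} .
\]
With the second rule of Lemma~\ref{lem:static}, it uses $\mathrm{poly}(T,d)$ operations and the bound grows by a factor $O(\ln(2T))$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $d\ge0$, $L\ge1$ and $T\ge L^d$. For every learner there is an environment in which each $\D_\theta$ is a single distribution, $U(G;\cdot)$ is $L$-Lipschitz for every $G$, and
\[
\preg_T\ge c\,L^{\frac{2d}{2d+3}}\,T^{\frac{2d+1}{2d+3}} .
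\]
\end{thm}

The lower bound allows the learner to run arbitrary online algorithms. Theorem~5 of~\cite{Sun} also permits Lipschitz cost upper bounds that are not a \drcr. Appendix~\ref{app:general} obtains our exponent for all of these when reservation prices lie in a finite set.

If interval predictions are known to be valid, one can simply run the optimal single-instance algorithm. The last result shows that the learner need not decide in advance whether to trust them.

\begin{cor}\label{cor:all}
Suppose that each $\theta_t$ encodes a prediction $\pip(\ell_t,u_t;\delta_t)$. One learner simultaneously has policy regret
\begin{enumerate}
\item[(i)] at most $M$, if $\D_{\theta_t}$ is the ambiguity set of $\pip(\ell_t,u_t;\delta_t)$;
\item[(ii)] at most $M+\frac M2\ln(3T+3)$, if it is that of $\pip(\ell_t,u_t;\delta^*)$ for a fixed unknown $\delta^*$;
\item[(iii)] $O(L^{2/3}T^{7/9})$, for every $L$-regular family with $L\ge1$.
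\end{enumerate}
\end{cor}

The results of this section are proved in Appendix~\ref{app:learn}.

\section{Concluding Remarks}

We have characterized the optimal use of any UQ prediction about the maximum price, and the minimax cost of learning that use. Several questions remain. The cost of maximizing $H$ depends on how $\D$ is described. We have not optimized the dependence of the regret on $M$, and we do not know whether the logarithm can be removed in polynomial time. We make no new claim about ski rental: there the ratio is linear in the randomized strategy, and the curvature~\eqref{eq:margin} that drives our results is absent.

\appendix

\section{Proofs of Lemmas~\ref{lem:ramp}--\ref{lem:shift}}\label{app:basic}

\paragraph{Lemma~\ref{lem:ramp}.}
(a) We have $p_I(x)\ge x$ for $x\le V$ and $p_I\ge1$ everywhere, so the profit is at least $A_G(V)$. On an instance that climbs from $1$ to $V$ in steps of at most $\epsilon$ and then ends at $1$, the profit is at most $A_G(V)+\epsilon$. Draw $V\sim\xi$ and let $\epsilon\to0$.

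(b) Let $q_j$ be the expected amount sold at $v_j$. It is the same on all $I_i$ with $i\ge j$, because these instances agree up to that step. The expected profit on $I_i$ is $1+\sum_{j\le i}(v_j-1)q_j$. Let $G$ put mass $q_j$ at $v_j$ and the rest at $1$.\qed

\paragraph{Lemma~\ref{lem:budget}.}
Since $a(s)-1=\int_{(1,M]}\one\{s\le1/(v-1)\}\,dA(v)$, the two integrals agree by Tonelli's theorem. The identity $A=A_G$ says that $dA=(v-1)\,dG$ on $(1,M]$. This determines $G$ on $(1,M]$ and gives it mass $B(A)$ there.\qed

\paragraph{Lemma~\ref{lem:shift}.}
If $x\le v$, then $\max\{1,x-\epsilon\}\le v'$. Hence $A_{G^\epsilon}(v')\ge A_G(v)-\epsilon$. Both profiles are at least $1$, so $1/A_{G^\epsilon}(v')\le1/A_G(v)+\epsilon$, and
\[
r_{G^\epsilon}(v')\le v/A_{G^\epsilon}(v')+\epsilon\le r_G(v)+(M+1)\epsilon .
\]
Apply this under the coupling. The event $|V-V'|>\epsilon$ adds at most $(M-1)\epsilon$.\qed

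\section{Technical Proofs for a Given Ambiguity Set}

\subsection{Proof of Proposition~\ref{pro:bayes}}\label{app:bayes}

\paragraph{The construction.}
The function $W$ is nondecreasing, right-continuous, at most $M$, zero on $[0,s_M)$, and not identically zero. Thus $0<\overline W(s)\le\min\{Ms/s_M,W(\infty)\}$ for $s>0$. It follows that $w$ is nonnegative, nonincreasing and left-continuous, with $w\le M^2$, $\overline W(s)=\int_0^sw$ and $\int w=W(\infty)\le M$. We use the following property for $s>0$:
\begin{equation}\label{eq:flat}
W(s)<\overline W(s)\quad\Longrightarrow\quad w\text{ is constant near }s .
\end{equation}
Indeed, $W$ is upper semicontinuous, so replacing $\overline W$ by a short chord around $s$ gives another concave majorant. By minimality the chord coincides with $\overline W$. In particular, $w$ is constant on $(0,s_M]$.

The function $\lambda\mapsto\int(\sqrt w-\lambda)_+$ is finite, continuous and nonincreasing on $(0,\infty)$, and it has a positive limit at $0$. So $\lambda$ exists and is unique. Since $w(s)\to0$ as $s\to\infty$, the function $A_\xi$ is a profile. Its transform is $a^*=\max\{1,\sqrt w/\lambda\}$ on all of $(0,\infty)$, and~\eqref{eq:opt} says that $\int(a^*-1)=1$. Put $\phi^*=1-1/a^*$.

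\paragraph{Ironing.}
Fix $G$ and write $a=a_G$, $\phi=\phi_G$. Let $S=1/(V-1)$, with $\phi(\infty)=0$, so that $r_G(V)=V-V\phi(S)$. For $y\in(0,1)$, the set $\{\phi\ge y\}$ is an interval $(0,\tau_y]$ with $0\le\tau_y<\infty$. Hence
\begin{equation}\label{eq:iron}
\E_\xi[V\phi(S)]=\int_0^1W(\tau_y)\,dy\le\int_0^1\overline W(\tau_y)\,dy=\int_0^\infty\phi\,w\,ds .
\end{equation}
For $\phi=\phi^*$, the function $w$ is not constant near any $\tau_y>0$. By~\eqref{eq:flat}, equality then holds in~\eqref{eq:iron}.

\paragraph{Pointwise comparison.}
Where $a^*>1$ we have $w=(\lambda a^*)^2$. Where $a^*=1$ we have $w\le(\lambda a^*)^2$ and $\phi\ge\phi^*$. In both cases,
\[
w\,(\phi-\phi^*)\le(\lambda a^*)^2(\phi-\phi^*)=\lambda^2(a-a^*)-a\,(\lambda a^*)^2(\phi-\phi^*)^2 ,
\]
where the identity follows from $\phi-\phi^*=(a-a^*)/(aa^*)$. Integrate, using $\int(a-a^*)\le0$, $a\ge1$ and $(\lambda a^*)^2=\max\{w,\lambda^2\}$. This gives~\eqref{eq:margin}.

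Together with~\eqref{eq:iron}, we obtain $J(G,\xi)-J(G_\xi,\xi)\ge\lambda^2\int(\phi-\phi^*)^2$. So $G_\xi$ is a minimizer. Any minimizer has $\phi=\phi^*$ almost everywhere, hence everywhere by left-continuity, and therefore equals $G_\xi$ by Lemma~\ref{lem:budget}. Finally, $\phi^*w=(w-\lambda\sqrt w)_+$, which gives~\eqref{eq:H}.\qed

\subsection{Proofs of Corollaries~\ref{cor:useful} and~\ref{cor:pip}}\label{app:cors}

\paragraph{Corollary~\ref{cor:useful}.}
The profile $\max\{1,v/\alpha\}$ has $B=1$. Its protection function $G^\circ$ has $r_{G^\circ}(v)=\min\{v,\alpha\}$, so $H\le\alpha$. By Theorem~\ref{thm:main}, it suffices to show that $H(\xi)=\alpha$ exactly when $\xi=\xi^\circ$.

Let $\kappa=(\alpha-1)/\alpha^2$ and $s_\alpha=1/(\alpha-1)$. The total mass of $\xi^\circ$ is $\kappa(\alpha+s_\alpha+1)=1$. For $\xi^\circ$ and $s\ge s_M$, a change of variables gives $W(s)=\int_0^sw^\circ$, where
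\[
w^\circ(s)=\kappa\min\{M,1+1/s\}^2\,\one\{s\le s_\alpha\}.
\]
As $w^\circ$ is nonincreasing and is constant on $(0,s_M]$, we have $w=w^\circ$. Then $\lambda=\alpha\sqrt\kappa$ solves~\eqref{eq:opt} and $G_{\xi^\circ}=G^\circ$. Thus $H(\xi^\circ)=\alpha$.

Conversely, let $H(\xi)=\alpha$. Then $J(G^\circ,\xi)=\alpha$, so $\xi$ is carried by $[\alpha,M]$, and $G_\xi=G^\circ$ by uniqueness. By~\eqref{eq:opt}, $w$ is a positive multiple of $w^\circ$ on $(0,s_\alpha)$. It is strictly decreasing on $(s_M,s_\alpha)$, so $W=\overline W$ there by~\eqref{eq:flat}. Upper semicontinuity of $W$ extends this to both endpoints. Also, $W$ is zero before $s_M$ and constant from $s_\alpha$ on. Hence $v\,d\xi$ is proportional to $v\,d\xi^\circ$, and $\xi=\xi^\circ$.

The last claim follows because the ambiguity set of a \pip{} is closed and convex.\qed

\paragraph{Corollary~\ref{cor:pip}.}
Given $G$, let $\eta=\sup_{[\ell,u]}r_G$ and $\gamma=\sup_{[1,M]}r_G$. These lie in the stated ranges, and the \drcr{} of $\pfa(G)$ is $(1-\delta)\eta+\delta\gamma$. Monotonicity gives $A_G\ge A_{\eta,\gamma}$, so $B(A_{\eta,\gamma})\le1$ by the area formula of Lemma~\ref{lem:budget}. Conversely, if $B(A_{\eta,\gamma})\le1$, that lemma gives a protection function with profile $A_{\eta,\gamma}$ and \drcr{} at most $(1-\delta)\eta+\delta\gamma$. The four terms of the constraint are the contributions to $\int dA_{\eta,\gamma}/(v-1)$ from $(1,\ell')$, $\{\ell'\}$, $(\ell',u]$ and $(u,M]$. By Theorem~\ref{thm:main}, some protection function is optimal among all algorithms.\qed

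\section{Technical Proofs and Supplementary Results for Learning}\label{app:learn}

\subsection{Averaging Protection Functions}\label{app:ew}

The following is the standard bound for exp-concave losses~\cite{CBL}.

\begin{lem}\label{lem:ew}
Let finitely many experts $e$ have prior weights $\pi(e)$ and propose $G_t^e\in\G$. Let $G_t$ be the average of the $G^e_t$ with weights proportional to $\pi(e)\exp\big(-\frac2M\sum_{i<t}r_{G_i^e}(V_i)\big)$. Then, for every $e$,
\[
\sum_t r_{G_t}(V_t)\le\sum_t r_{G^e_t}(V_t)+\frac M2\ln\frac1{\pi(e)} .
\]
\end{lem}

\begin{proof}
For $0<b\le2$, the function $x\mapsto e^{-b/x}$ has second derivative $b(b-2x)x^{-4}e^{-b/x}\le0$ on $[1,\infty)$. Since $A_G(V_t)\ge1$ is affine in $G$, Jensen's inequality shows that round $t$ multiplies the total weight by at most $\exp(-\frac2Mr_{G_t}(V_t))$. The final total weight is at least the final weight of $e$.
\end{proof}

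\subsection{Proof of Lemma~\ref{lem:static}: The Sharp Bound}

It suffices to obtain regret $CK$ on sequences of length exactly $n=K^3$. For other lengths, restart every $K^3$ rounds. An incomplete block can be padded with the price $1$, at which all protection functions have the same ratio.

We may also assume that all $V_t$ lie in the finite set $\Gamma=[1,M]\cap\frac1n\mathbb Z$. Indeed, give the rule the value $V_t'\in\Gamma$ obtained by rounding $V_t$ down. For every $G$ we have $r_G(V_t)\le r_G(V_t')+1/n$ and $r_{G^{1/n}}(V_t')\le r_G(V_t)+(M+1)/n$. Rounding therefore costs at most $M+2$ in total.

\paragraph{Step 1: duality.}
Define $\Psi_n(v_1,\dots,v_n)=-\min_G\sum_tr_G(v_t)$ and, backwards in $t$,
\[
\Psi_{t-1}(v_{<t})=\min_G\max_{v\in\Gamma}\big[r_G(v)+\Psi_t(v_{<t},v)\big]
=\max_{\xi}\big[H(\xi)+\E_{V\sim\xi}\Psi_t(v_{<t},V)\big].
\]
Here $\xi$ ranges over laws on $\Gamma$, and the second equality is Fan's theorem. The rule that plays the minimizers has regret at most $\Psi_0$. The maximizers define a process $(V_t)$ with conditional laws $\xi_t$ such that
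\[
\Psi_0=\E\Big[\sum_tH(\xi_t)-\min_G\sum_tr_G(V_t)\Big].
\]
Let $W_t,\overline W_t,w_t$ and $\phi_t=\phi_{G_{\xi_t}}$ be the objects of Proposition~\ref{pro:bayes} for $\xi_t$. Take them all to be zero if $\xi_t$ is the point mass at $1$.

\paragraph{Step 2: ironing the adversary.}
Let $S_t=1/(V_t-1)$. If $V_t>1$, use fresh randomness to draw $Y_t$ uniformly from $(W_t(S_t-),W_t(S_t))$, and put $X_t=\min\{x:\overline W_t(x)\ge Y_t\}$. If $V_t=1$, put $X_t=\infty$. All functions below are taken to vanish at $\infty$. Since $\overline W_t\ge W_t$, we have $X_t\le S_t$.

Write $\E_t$ for expectation given the rounds before $t$. On $\{V_t>1\}$, the conditional law of $Y_t$, weighted by $V_t$, is Lebesgue measure on $(0,W_t(\infty))$. So for bounded $g$,
\[
\E_t[V_t\,g(X_t)]=\int g\,w_t\,ds .
\]
In particular, $H(\xi_t)=\E_t[V_t-V_t\phi_t(X_t)]$ by~\eqref{eq:H}. Also, $r_G(V_t)\ge V_t-V_t\phi_G(X_t)$, because $\phi_G$ is nonincreasing. Put
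\[
\Phi=\{\phi_G:G\in\G\},\qquad Z_t(g)=V_t\,g(X_t)-\int g\,w_t\,ds,\qquad\|g\|_t^2=\int g^2w_t\,ds .
\]
Using~\eqref{eq:margin}, we obtain
\begin{equation}\label{eq:offset}
\Psi_0\le\E\sup_{\phi\in\Phi}\sum_tV_t\,(\phi-\phi_t)(X_t)\le\E\sup_{\phi\in\Phi}\sum_t\big[Z_t(\phi-\phi_t)-\|\phi-\phi_t\|_t^2\big].
\end{equation}
Note that $\E_tZ_t(g)=0$, $\E_tZ_t(g)^2\le M\|g\|_t^2$, and $\|g\|_t\le M\|g\|_2$, where $\|\cdot\|_2$ is the norm of $L^2((0,\infty),ds)$.

\paragraph{Step 3: a finite net.}
For every probability measure $\nu$ on the line, the monotone functions with values in $[0,1]$ have an $\epsilon$-net in $L^2(\nu)$ of size $\exp(O(1/\epsilon))$, with an absolute constant~\cite[Theorem~2.7.5]{VW}.

Each $\phi\in\Phi$ is nonincreasing, and $0\le\phi(s)\le1/(1+s)$ because $A_G(v)\le v$. Let $F(s)=(1+s)^{3/4}\phi(s)$ and $F_1(s)=1+\frac34\int_0^s(1+x)^{-1/4}\phi(x)\,dx$. Both $F_1$ and $F_1-F$ are nondecreasing with values in $[0,4]$. The map $\phi\mapsto F$ is an isometry from $L^2(ds)$ to $L^2((1+s)^{-3/2}ds)$, and the latter measure has mass $2$. Hence there is $\mathcal N\subseteq\Phi$ with $\ln|\mathcal N|\le CK$ such that each $\phi\in\Phi$ has some $\psi_\phi\in\mathcal N$ with $\|\phi-\psi_\phi\|_2\le1/K$.

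Let $Z=\sum_tZ_t$. Since $\|\phi-\phi_t\|_t^2\ge\frac12\|\psi_\phi-\phi_t\|_t^2-M^2/K^2$, inequality~\eqref{eq:offset} gives
\begin{equation}\label{eq:three}
\Psi_0\le\E\max_{\psi\in\mathcal N}\sum_t\Big[Z_t(\psi-\phi_t)-\tfrac12\|\psi-\phi_t\|_t^2\Big]+M^2K+\E\sup_{\phi\in\Phi}Z(\phi-\psi_\phi).
\end{equation}
Let $\beta=1/(2M)$. If $|g|\le1$, then $|\beta Z_t(g)|\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$ gives $\E_te^{\beta Z_t(g)}\le e^{\beta\|g\|_t^2/2}$. The function $\psi-\phi_t$ is determined before round $t$. So for each $\psi$, the exponential of $\beta$ times the first sum in~\eqref{eq:three} has expectation at most $1$. By Jensen's inequality, the first term of~\eqref{eq:three} is at most $\beta^{-1}\ln|\mathcal N|\le CK$.

\paragraph{Step 4: the fine scales.}
Each $g=\phi-\psi_\phi$ has total variation at most $2$ and $\|g\|_2\le1/K$. Partition $(0,\infty)$ into dyadic intervals $E$ of length $2^{-j}$. Let $P_j$ be the operator that averages over these intervals, and let $z_j$ be the sequence $(Z(\one_E))_E$.

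The martingale differences $D_t=Z_t(\one_E)$ satisfy $|D_t|\le M$. The sums $Q_E=\sum_t\E_tD_t^2$ satisfy $Q_E\le M^3n2^{-j}$ and $\sum_EQ_E\le M^2n$. Rosenthal's martingale inequality~\cite[Theorem~2.12]{HH} states that $\E|\sum_tD_t|^6\le C(\E Q_E^3+\sum_t\E|D_t|^6)$. The right side is at most $C(n^24^{-j}+1)\,\E Q_E$. Summing over $E$, we get for $2^j\le n$
\begin{equation}\label{eq:moments}
\E\|z_j\|_{\ell^2}\le M\sqrt n,\qquad\E\|z_j\|_{\ell^6}\le C\sqrt n\,2^{-j/3}.
\end{equation}
Write $K=2^k$, so that $n=2^{3k}$, and decompose
\[
g=P_kg+\sum_{j=k+1}^{3k}(P_j-P_{j-1})g+(g-P_{3k}g).
\]
We bound the three parts uniformly in $g$.
\begin{itemize}
\item The sequence of values of $P_kg$ has $\ell^2$ norm at most $K^{-1/2}$. By Cauchy--Schwarz and~\eqref{eq:moments}, this part contributes at most $M\sqrt{n/K}=MK$.
\item The sequence $x$ of values of $(P_j-P_{j-1})g$ has $\|x\|_{\ell^2}\le2^{j/2}/K$. Each $|x_E|$ is at most the oscillation of $g$ on the parent of $E$, so $\|x\|_{\ell^1}\le4$. Thus $\|x\|_{\ell^{6/5}}\le\|x\|_{\ell^1}^{2/3}\|x\|_{\ell^2}^{1/3}\le C2^{j/6}K^{-1/3}$. By H\"older's inequality and~\eqref{eq:moments}, level $j$ contributes at most $CK^{7/6}2^{-j/6}$. The sum over $j>k$ is at most $CK$.
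\item On an interval $E$ of length $1/n$, the function $|g-P_{3k}g|$ is at most the oscillation of $g$ on $E$, and $\sum_t\int_Ew_t\le M^2$. Therefore $|Z(g-P_{3k}g)|\le2(\|z_{3k}\|_{\ell^\infty}+2M^2)$. By~\eqref{eq:moments}, this has expectation at most $Cn^{1/6}\le CK$.
\end{itemize}
All three terms of~\eqref{eq:three} are at most $CK$.\qed

\subsection{Proof of Lemma~\ref{lem:static}: The Efficient Rule}\label{app:eff}

Let $x_i=1+(M-1)i/K^2$ for $0\le i<K^2$. The experts are the uniform distributions on multisets of $K$ grid points. There are at most $K^{2K}$ of them, so Lemma~\ref{lem:ew} with a uniform prior has regret at most $MK\ln K$ against each expert.

\paragraph{Approximation.}
Take any comparator and round its reservation prices down to the grid. This lowers its profile by at most $(M-1)/K^2$ and raises each ratio by at most $M(M-1)/K^2$. Call the result $G$.

Draw $Y$ uniformly from $(0,1)$, and let $\tilde G$ be uniform on the quantiles $G^{-1}((k-Y)/K)$, $k=1,\dots,K$. Then $\tilde G$ is an expert, $\E\tilde G=G$, and $\tilde G$ and $G$ differ by at most $1/K$ on every interval. Let $p:[1,M]\to[1,M]$ be a function whose superlevel sets are intervals, and put $A=\int p\,dG$ and $\tilde A=\int p\,d\tilde G$. Integrating over levels gives $|\tilde A-A|\le(M-1)/K$. Since $\E\tilde A=A$,
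\begin{equation}\label{eq:round}
\E\frac V{\tilde A}=\frac VA+\E\frac{V(\tilde A-A)^2}{A^2\tilde A}\le\frac VA+\frac{M(M-1)^2}{K^2}\qquad(1\le V\le M).
\end{equation}
Take $V=V_t$, with $p(x)=x$ for $x\le V_t$ and $p(x)=1$ otherwise, and sum over $t$. Some expert is then within $M^3n/K^2$ of the original comparator.

\paragraph{Computation.}
An expert is a path through states $(i,k,z)$, where $k$ counts its points among $x_0,\dots,x_i$ and $z$ is the sum of their indices. There are $O(K^6)$ states. If $x_i$ is the largest grid point not exceeding $V_t$, the expert's profile at $V_t$ is $1+(M-1)z/K^3$, which depends only on its state in layer $i$. The weight of a path is therefore a product of state weights. A forward and a backward pass give the weighted mean of $k/K$ in each layer $i$, which is $G_t(x_i)$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

If $T<L^d$, the trivial bound $MT$ suffices, so assume $T\ge L^d$. Consider the expert $(R,K)$ and one of its cubes $Q$, with center $\theta_Q$. By Theorem~\ref{thm:main}, some protection function $G_Q$ is optimal for the union of the $\D_\theta$ over $\theta\in Q$. Applying regularity twice, we get for $\theta\in Q$ and $\xi\in\D_\theta$
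\[
J(G_Q,\xi)\le\CR^*(\D_{\theta_Q})+\frac L{2R}\le\CR^*(\D_\theta)+\frac LR .
\]
Apply Lemma~\ref{lem:static} in each cube with comparator $G_Q$, then Lemmas~\ref{lem:ew} and~\ref{lem:ramp}(a). These hold for every realization. The $G_Q$ are fixed in advance, so taking expectations gives
\[
\preg_T\le C\Big(KR^d+\frac T{K^2}\Big)+\frac{LT}R+M\ln T .
\]
For $d=0$ the term $LT/R$ is absent and we take $R=1$.

Let $K_*=(T/L^d)^{1/(2d+3)}\ge1$, and let $K$ be the largest power of two not exceeding $K_*$. For $d\ge1$ let $R=\lfloor LK^2\rfloor$, so that $LK^2/2\le R\le LK_*^2\le T^{1/d}\le T$. Then $KR^d\le L^dK_*^{2d+1}=T/K_*^2$. Every term is thus $O(T/K_*^2)$, since $T/K_*^2\ge T^{1/3}$ also dominates $\ln T$. This is the claimed bound.

With the efficient rule, $KR^d$ becomes $KR^d\ln K$. There are at most $T^2$ experts, and each updates one copy per round.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

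We use Assouad's method~\cite{Ts}.

\paragraph{A family of distributions.}
Fix an integer $K\ge1$. For $1\le i\le2K+1$ let $s_i=s_M(2-\frac{i-1}{2K})$ and $v_i=1+1/s_i$. Put $v_0=1$, $s_{2K+2}=0$ and $\Delta_i=s_i-s_{i+1}$. Thus $\Delta_i=\Delta:=s_M/(2K)$ for $i\le2K$, and $\Delta_{2K+1}=s_M$. By Lemma~\ref{lem:budget}, the numbers $a_i=A_G(v_i)$ satisfy
\begin{equation}\label{eq:disc}
\sum_i\Delta_i(a_i-1)\le1 .
\end{equation}
Conversely, every nondecreasing vector with entries at least $1$ that satisfies~\eqref{eq:disc} arises from a step profile.

Let $h=\frac{M-1}{3(2K+1)}$ and $b_i^0=1+2hi$. For $\sigma\in\{\pm1\}^K$ and $1\le k\le K$ put
\[
b^\sigma_{2k-1}=b^0_{2k-1}-\sigma_kh,\qquad b^\sigma_{2k}=b^0_{2k}+\sigma_kh,\qquad b^\sigma_{2K+1}=b^0_{2K+1}.
\]
These vectors and $b^0$ are nondecreasing, have entries in $[1,M]$, and satisfy~\eqref{eq:disc} with equality. Let $\kappa=1/(4s_MM^2)$. For $\sigma\in\{\pm1\}^K\cup\{0\}$, let $\xi^\sigma$ put mass $\kappa\Delta_i(b_i^\sigma)^2/v_i$ at $v_i$ for $i\ge1$. The remaining mass, which is at least $1/2$, is placed at $v_0$. Then
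\begin{equation}\label{eq:Jsigma}
J(G,\xi^\sigma)=1+\kappa\sum_i\Delta_i(b_i^\sigma)^2\Big(\frac1{a_i}-\frac1{v_i}\Big).
\end{equation}
The following claims hold with a constant $C_1\ge1$ depending only on $M$.

\paragraph{Claim 1.}
$J(G,\xi^\sigma)-H(\xi^\sigma)\ge\frac{\kappa\Delta}M\sum_{k\le K}(a_{2k}-b_{2k}^\sigma)^2$.

Compare $G$ in~\eqref{eq:Jsigma} with the step profile $b^\sigma$, and use $b^2/a-b=(a-b)^2/a-(a-b)$. The claim follows from $\sum_i\Delta_i(a_i-b_i^\sigma)\le0$ and $a_i\le M$.

\paragraph{Claim 2.}
$|J(G,\xi^\sigma)-J(G,\xi^0)|\le C_1/K^2$ for every $G$.

Let $e_i=(b_i^\sigma)^2-(b_i^0)^2$. Then $e_{2K+1}=0$, $|e_i|\le2Mh$ and $|e_{2k-1}+e_{2k}|\le6h^2$. So all partial sums of $(e_i)$ are $O(1/K)$. The sequences $(1/a_i)$ and $(1/v_i)$ are monotone with values in $[0,1]$. Summation by parts in~\eqref{eq:Jsigma} bounds the difference by $O(\Delta/K)$.

\paragraph{Claim 3.}
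If $\sigma,\sigma'\in\{\pm1\}^K$ differ in one coordinate, then $\mathrm{KL}(\xi^\sigma\|\xi^{\sigma'})\le C_1/K^3$.

The two laws differ on at most three atoms. Each has mass $\Omega(1/K)$ and changes by $O(1/K^2)$. Hence the $\chi^2$ divergence, which dominates $\mathrm{KL}$, is $O(1/K^3)$.

\paragraph{The environment.}
Take $K=\lceil2C_1(T/L^d)^{1/(2d+3)}\rceil$ and $R=\lfloor LK^2/(2C_1)\rfloor$. Then $R\ge LK^2/(4C_1)\ge1$, and
\begin{equation}\label{eq:visits}
\frac T{R^d}\le\frac{(4C_1)^dK^3}{(2C_1)^{2d+3}}\le\frac{K^3}{2C_1}.
\end{equation}
Split $[0,1]^d$ into $R^d$ equal cubes, and give each cube $Q$ an independent uniform $\sigma(Q)\in\{\pm1\}^K$. For $\theta\in Q$, with center $\theta_Q$, put $\tau=1-2R\|\theta-\theta_Q\|_\infty$ and
\[
\D_\theta=\{\tau\,\xi^{\sigma(Q)}+(1-\tau)\,\xi^0\}.
\]
For $d=0$ take $\tau=1$. The function $U(G;\cdot)$ is continuous across cube boundaries, where $\tau=0$. By Claim~2, its Lipschitz constant on each cube is at most $2RC_1/K^2\le L$, so it is $L$-Lipschitz.

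The predictions cycle through the cube centers. At $\theta_Q$, draw $V_t\sim\xi^{\sigma(Q)}$ independently and present the ramp to $V_t$ on $v_0,\dots,v_{2K+1}$.

\paragraph{Regret per round.}
Fix a round, let $Q$ be its cube, and write $\sigma=\sigma(Q)$. By Lemma~\ref{lem:ramp}(b), the learner's algorithm is described by a vector $(a_i)$ that depends only on earlier instances and the learner's own randomness. Regard the sign of $a_{2k}-b_{2k}^0$ as a guess of $\sigma_k$. A wrong guess implies $|a_{2k}-b_{2k}^\sigma|\ge h$.

At most $T/R^d$ earlier instances came from $Q$. Fix all signs other than $\sigma_k$. By Claim~3 and~\eqref{eq:visits}, the two possible laws of the history have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So each guess is wrong with probability at least $1/4$.

By Claim~1, the expected regret in this round is at least $\kappa\Delta Kh^2/(4M)\ge c/K^2$. Sum over the rounds and fix signs that achieve at least the average. Since $K\le3C_1(T/L^d)^{1/(2d+3)}$, the theorem follows.\qed

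\subsection{Proof of Corollary~\ref{cor:all}}

Apply Lemma~\ref{lem:ew} to three groups of experts, each of total prior weight $1/3$. The first is the single expert that plays an optimal protection function for $\pip(\ell_t,u_t;\delta_t)$. The second consists of $T+1$ equally weighted experts that do so for $\pip(\ell_t,u_t;j/T)$, $0\le j\le T$. The third is Algorithm~\ref{alg:learn}.

Part (i) follows from $\frac M2\ln3\le M$. For (ii), take $j=\lceil\delta^*T\rceil$. The ambiguity set for $j/T$ contains the one for $\delta^*$. Their optimal values differ by at most $M/T$, because $(1-\delta)\eta+\delta\gamma$ is $M$-Lipschitz in $\delta$ for each $G$. Part (iii) follows from Appendix~\ref{app:upper}, whose bound holds with $r_{G_t}(V_t)$ in place of $f_t$.\qed

\subsection{General Cost Upper Bounds}\label{app:general}

Restrict protection functions to $N\ge2$ fixed reservation prices. Let $U(G;\theta)$ be any upper bound on the conditional expected ratio of $\pfa(G)$ that is $L$-Lipschitz in $\theta$, with $L\ge1$, as in~\cite[Theorem~5]{Sun}. Update all weights with the realized ratio $V_t/\int p_{I_t}\,dG$ instead of $r_G(V_t)$.

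Lemma~\ref{lem:ew} still holds, since the profit is affine in $G$ and at least $1$. The function $p_I$ is nondecreasing on $[1,V]$ and equal to a constant at most $p_I(V)=V$ afterwards, so~\eqref{eq:round} applies to it. Using the at most $N^K$ multisets of $K$ prices as experts therefore gives regret $\frac M2K\ln N+M^3n/K^2$ on any $n$ instances.

Now repeat Appendix~\ref{app:upper}, taking $G_Q$ to minimize $U(\cdot;\theta_Q)$ to within $1/T$. The regret against $\sum_t\inf_GU(G;\theta_t)$ is $O\big(L^{2d/(2d+3)}T^{(2d+1)/(2d+3)}\ln N\big)$.

\end{document}
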